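# Global Recursive Identification of Finite HMM's at the Parametric Rate, without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the on-line estimation of a hidden Markov model with finitely many states and symbols. We first bound the contrast function in terms of a small number of moments, including at singular points of the model. From this bound we construct a recursive algorithm whose memory and cost per observation are polynomial in the size of the model and independent of the number $n$ of observations. For every primitive transition matrix and positive observation probabilities, and from any initial condition, the estimates converge almost surely to a single global minimum of the contrast function, and the contrast is $O(\log\log n/n)$. No identifiability, rank or boundary condition is needed. In the regular case the algorithm is asymptotically efficient.

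**Keywords :** hidden Markov models, recursive identification, global convergence, singular models, asymptotic efficiency

## 1 INTRODUCTION

This paper deals with the identification of a finite hidden Markov model from observations which are read once and not stored. LeGland and Mével [15, Theorem 3.5] state, with an outline of proof, that the recursive maximum likelihood algorithm converges to the set of stationary points of the Kullback–Leibler contrast function. They assume that all these points have transition probabilities above a known positive level, and that the mean vector field points inwards near the boundary. Later work falls into three groups :

- Convergence and asymptotic normality of likelihood-type recursions are studied in LeGland and Mével [16], Rydén [21] and Krishnamurthy and Yin [14]. Tadić [24] proves convergence to a single stationary point without any nondegeneracy condition, on the event that the iterates stay away from the boundary. His rates depend on a Łojasiewicz exponent, and are powers of $\log n$ for the gain $1/n$. These results do not ensure that the limit generates the true law.
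- Moment methods avoid local optima under rank conditions, see Hsu, Kakade and Zhang [12], and [17] for a recursive moment method. Mattila, Rojas, Krishnamurthy and Wahlberg [18] obtain efficiency by adding a Newton step. They need two passes over the data, positive transitions, and a known observation matrix of full rank. Khasminskii and Kutoyants [13] give an on-line version of Le Cam's one-step correction for the hidden telegraph process.
- Nearly degenerate models are analysed off-line by Abraham, Naulet and Gassiat [1] for two states, and by Pham, Le, Rinaldo and Ho [20] for Gaussian observations and the global maximum likelihood estimate (MLE).

Our main result, Theorem 3.5, is that one recursive algorithm converges to a single parameter generating the true law. It does so at the rate which the MLE has in regular models, even when the model is not identifiable or the Fisher information is singular. It is also efficient in the regular case. The hypotheses of [15] on the stationary points and on the boundary are removed, and transition probabilities may vanish. We know of no earlier recursive estimate with this rate at singular points.

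The algorithm is a new one, and we make no claim about the unmodified recursion of [15]. The results are asymptotic, and their constants are not uniform in the true parameter.

We use the following model. The sequences $\{X_n, n\ge1\}$ and $\{Y_n,n\ge1\}$ take values in $\mathsf S=\{1,\dots,N\}$ and $\mathsf O=\{1,\dots,M\}$. Under $\mathbf P^\theta$ :

- $\{X_n\}$ is a Markov chain with transition matrix $Q_\theta$ and an arbitrary, unknown initial distribution.
- Given the chain, the observations are independent, and $Y_n=\ell$ has probability $b^\ell_{\theta,i}$ when $X_n=i$.

**Notations.** A star denotes transposition, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)^*$. Put $B^\ell_\theta=\operatorname{diag}(b_\theta^\ell)$ and $A_\theta(\ell)=B^\ell_\theta Q_\theta$. For a word $w=\ell_1\cdots\ell_n$ of length $|w|=n$, put $A_\theta(w)=A_\theta(\ell_1)\cdots A_\theta(\ell_n)$. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line.

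The *true* value is denoted by $\alpha$, and we assume only the following.

**Assumption A :** $Q_\alpha$ is irreducible and aperiodic.

**Assumption B :** All the probabilities $b^\ell_{\alpha,i}$ are positive.

**Model parametrization.** The set $\Theta\subset\mathbf R^d$, $d\geq 1$, is a compact convex polytope with nonempty interior, and $\theta\mapsto(Q_\theta,b_\theta)$ is affine. The Euclidean projection on $\Theta$ is denoted by $\pi$. The main examples are the *known sensor* model of [15], where $Q$ is free and $b$ is fixed, and the model where both are free.

Let $\psi(\theta)$ be the smallest among the entries of $Q_\theta^{N^2}$ and the numbers $b^\ell_{\theta,i}$, and let $\Theta^\circ=\{\theta\in\Theta:\psi(\theta)>0\}$. By Wielandt's bound [22], Assumptions A and B mean that $\alpha\in\Theta^\circ$. The set $\Theta^\circ$ then contains the interior of $\Theta$. For $\theta\in\Theta^\circ$, let $\nu_\theta$ be the invariant distribution of $Q_\theta$, and define
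$$P_\theta(w)=\nu_\theta^*A_\theta(w)e,\qquad M(\alpha)=\{\theta\in\Theta^\circ:P_\theta(w)=P_\alpha(w)\text{ for all }w\}.$$
Each $P_\theta(w)$ is a positive rational function on $\Theta^\circ$.

Singular points already occur in the setting of [15]. Take $N=3$, $M=2$, $b^1=(\frac14,\frac12,\frac34)^*$, and let all rows of $Q$ equal $(t,1-2t,t)$. For every $t\in(0,\frac12)$ the stationary observations are fair coin tosses. Thus Assumption C of [15] (some $b^\ell$ has distinct entries) does not give identifiability at every $\alpha$. Moreover $M(\alpha)$ accumulates at the boundary, so [15, Theorem 3.5] does not apply to this example.

## 2 CONTRAST FUNCTION

We use three facts on semialgebraic sets [5, Chapters 2 and 8].

- **(S1)** If $x$ is in the closure of a semialgebraic set $Z$, there is an arc $x(t)$, analytic at $0$, with $x(0)=x$ and $x(t)\in Z$ for small $t>0$.
- **(S2)** If a semialgebraic function $\omega(t)$ tends to $0$ as $t\downarrow0$, then $\omega(t)\le t^\kappa$ for some $\kappa\in(0,1)$ and all small $t$.
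- **(S3)** Closures and semialgebraic images do not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fibre.

The prediction filter and the log-predictor are
$$f^w_\theta(p)=\frac{A_\theta(w)^*p}{\langle e,A_\theta(w)^*p\rangle},\qquad g_\theta(w,\ell)=\log\frac{P_\theta(w\ell)}{P_\theta(w)}=\log\langle b^\ell_\theta,f^w_\theta(\nu_\theta)\rangle .$$
The first lemma adapts the analytic continuation argument of Han and Marcus [11] and Tadić [24].

**Lemma 2.1** *Every $\theta_0\in\Theta^\circ$ is the centre of a ball $U\subset\mathbf C^d$ to which all the functions $\theta\mapsto g_\theta(w,\ell)$ extend holomorphically, with*
$$|g_\theta(w,\ell)|\le C,\qquad|g_\theta(vw,\ell)-g_\theta(w,\ell)|\le C\rho^{|w|}\tag{1}$$
*for all words $v,w$, all $\ell\in\mathsf O$ and all $\theta\in U$.*

PROOF. Take first $\theta=\theta_0$. Let $h_i$ be the row sums and $x_i$ the normalized rows of $A(w)$. The matrices $A(w)$ with $|w|=N^2$ are positive. Hence $h_i/h_j\le C$ for all $w$, and $|x_i-x_j|\le C\rho^{|w|}$ by Birkhoff's contraction theorem [22, Chapter 3]. We have
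$$f^w(p)=\frac{\sum_i p_ih_ix_i}{\sum_j p_jh_j},\qquad \frac{\partial f^w}{\partial p_i}=\frac{h_i\,(x_i-f^w(p))}{\sum_j p_jh_j}.$$
So there is $r$ such that, for $|w|=r$, the Jacobian of $f^w$ has norm at most $1/4$ on the probability simplex.

Let $V$ be the $\delta$-neighbourhood of the simplex in the complex hyperplane $\sum p_i=1$. It is convex. If $\delta$ and $U$ are small, the maps $f^w_\theta(p)$ with $|w|=r$ are holomorphic on $U\times V$ and $\frac12$-Lipschitz in $p$, and $\operatorname{Re}\sum_i b^\ell_{\theta,i}p_i\ge\psi(\theta_0)/2$ there. Shrink $U$ so that $|f^w_\theta-f^w_{\theta_0}|<\delta/2$ on the simplex for $|w|=r$, and so that $f^w_\theta(\nu_\theta)$ is holomorphic with values in $V$ for $|w|<r$.

Then $f^w_\theta(V)\subset V$ for $|w|=r$. Cutting words from the right into blocks of length $r$, we find that $f^w_\theta(\nu_\theta)\in V$ for all $w$, and that
$$|f^{vw}_\theta(\nu_\theta)-f^w_\theta(\nu_\theta)|\le2^{-\lfloor|w|/r\rfloor}\operatorname{diam}V.$$
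This gives (1). $\square$

By Cauchy's estimates, (1) also holds for the derivatives of any fixed order, uniformly on compact subsets of $\Theta^\circ$.

Let $\mathbf E$ denote expectation for the two-sided stationary process with parameter $\alpha$. Define $g_t(\theta)=\lim_j g_\theta(Y_{t-j}\cdots Y_{t-1},Y_t)$, $s_t=\nabla g_t$, and
$$K(\theta,\alpha)=\mathbf E[g_0(\alpha)-g_0(\theta)],\quad I(\theta)=\mathbf E[s_0(\theta)s_0(\theta)^*],\quad S_n(\theta)=\nabla\log P_\theta(Y_1\cdots Y_n).$$
Here $K$ is the contrast function of [15], $I$ is locally Lipschitz, and $S_n=\sum_{t=1}^ns_t+O(1)$.

For $\theta\in M(\alpha)$, $I(\theta)$ is the Fisher information. At such a point $s_t$ and $\nabla s_t+s_ts_t^*$ are bounded martingale differences, as one sees by differentiating $\sum_\ell \exp g_\theta(w,\ell)=1$ once and twice.

We also use the uniform distance between predictors,
$$D(\theta,\alpha)=\sup_{w,\ell}|g_\theta(w,\ell)-g_\alpha(w,\ell)| .$$
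With $x=g_0(\theta)-g_0(\alpha)$ we have $\mathbf E\exp x=1$, so $K=\mathbf E[\exp x-1-x]$. Therefore
$$0\le K\le D^2\ \text{ if }D\le1,\qquad K(\theta,\alpha)=\tfrac12(\theta-\alpha)^*I(\alpha)(\theta-\alpha)+O(|\theta-\alpha|^3).\tag{2}$$
In particular, every point of $M(\alpha)$ is a global minimum of $K$.

Put $L=2N-1$ and
$$\Delta(\theta,\theta')=\Big(\sum_{|w|=L}|P_\theta(w)-P_{\theta'}(w)|^2\Big)^{1/2}.$$
That words of bounded length determine the law is classical, see Gilbert [10]. We need a Lipschitz form of this fact which holds at singular points. A related inequality for two states near independence is in [1].

**Proposition 2.2** *Let $\theta_0\in\Theta^\circ$. If $\Delta(\theta,\theta_0)=0$ then $P_\theta=P_{\theta_0}$. Moreover $D(\theta,\theta_0)\le C\Delta(\theta,\theta_0)$ for all $\theta\in\Theta$ near $\theta_0$.*

PROOF. Let $\delta_w(\theta)=P_\theta(w)-P_{\theta_0}(w)$, $\mathbf A(w)=\operatorname{diag}(A_\theta(w),A_{\theta_0}(w))$, and $\mathbf e=(1,\dots,1)^*\in\mathbf R^{2N}$. Then
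$$\delta_w=(\nu_\theta^*,-\nu_{\theta_0}^*)\,\mathbf A(w)\mathbf e.\tag{3}$$
The spaces spanned by $\{\mathbf A(v)\mathbf e:|v|\le j\}$ increase strictly with $j$ until they become constant. They are therefore constant from $j=L$ on. Each $\delta_v$ with $|v|\le L$ is a sum of terms $\delta_{v'}$ with $|v'|=L$. The first assertion follows.

*Step 1 : for each fixed $w$, $|\delta_w|\le C_w\Delta(\cdot,\theta_0)$ on $\Theta$ near $\theta_0$.* Suppose not. Applying (S1) at $(\theta_0,0)$ to the set $\{(\theta,u):u>0,\ \Delta<u|\delta_w|\}$, we get an analytic arc $\theta(t)\to\theta_0$ along which $\delta_w\ne0$ and $\Delta=o(|\delta_w|)$.

Let $\mathcal R$ be the ring of real convergent power series in $t$. It is a local principal ideal domain. Along the arc, the vectors $\mathbf A(v)\mathbf e$ generate a submodule $\mathcal V$ of $\mathcal R^{2N}$, which is free of rank at most $2N$. The matrices $\mathbf A(\ell)$ act on the real vector space $\mathcal V/t\mathcal V$, whose dimension is at most $2N$. By the argument above, this space is spanned by the classes of $\mathbf A(v)\mathbf e$ with $|v|\le L$. By Nakayama's lemma these vectors generate $\mathcal V$.

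By (3), $\delta_w$ is then an $\mathcal R$-linear combination of the $\delta_v$ with $|v|\le L$. So $\delta_w=O(\Delta)$ along the arc, a contradiction.

*Step 2 : uniformity in $w$.* The idea is that of Cartan's theorem on division with bounds. Let $\mathcal I$ be the ideal generated by all the $\delta_w$ in the ring of holomorphic germs at $\theta_0$. This local ring is Noetherian, so finitely many $\delta_w$ generate $\mathcal I$. By Step 1, each $h\in\mathcal I$ satisfies $|h|\le C_h\Delta$ on some neighbourhood of $\theta_0$ in $\Theta$.

Take $U$ as in Lemma 2.1, with $U\cap\Theta\subset\Theta^\circ$. Let $\mathcal H$ be the space of bounded holomorphic functions on $U$ whose germ is in $\mathcal I$. Krull's intersection theorem gives $\mathcal I=\bigcap_j(\mathcal I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathcal I+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. Hence $\mathcal H$ is a Banach space for the supremum norm.

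This space is the union of the closed, convex, symmetric sets
$$\mathcal H_j=\{h\in\mathcal H:|h(\theta)|\le j\Delta(\theta,\theta_0)\text{ for }\theta\in\Theta\cap U,\ |\theta-\theta_0|\le1/j\}.$$
By Baire's theorem, one of them contains a ball centred at $0$. The functions
$$g_\theta(w,\ell)-g_{\theta_0}(w,\ell)=\log\Big(1+\frac{\delta_{w\ell}(\theta)}{P_{\theta_0}(w\ell)}\Big)-\log\Big(1+\frac{\delta_w(\theta)}{P_{\theta_0}(w)}\Big)$$
have their germs in $\mathcal I$, and by Lemma 2.1 they form a bounded subset of $\mathcal H$. The result follows. $\square$

There are $M^L$ words of length $L$, but $2d+1$ statistics are enough. Given functions $\chi_{j,i}:\mathsf O\to\mathbf R$, define $\phi=(\phi_1,\dots,\phi_{2d+1})$ and its mean $m(\theta)$ by
$$\phi_j(\ell_1\cdots\ell_L)=\prod_{i=1}^L\chi_{j,i}(\ell_i),\qquad m_j(\theta)=\nu_\theta^*\prod_{i=1}^L\Big(\sum_\ell\chi_{j,i}(\ell)A_\theta(\ell)\Big)e .$$
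The next proof is Whitney's secant argument, in the form used in [4] and [9].

**Lemma 2.3** *For Lebesgue-almost every $\chi$, there is $C$ such that $\Delta(\theta,\theta')\le C|m(\theta)-m(\theta')|$ on $\Theta^\circ\times\Theta^\circ$.*

PROOF. Let $\Sigma$ be the closure of the set of unit vectors $(P_\theta(w)-P_{\theta'}(w))_{|w|=L}/\Delta(\theta,\theta')$, where $\Delta(\theta,\theta')\neq0$. It is compact and semialgebraic, of dimension at most $2d$.

For $z\in\Sigma$ and each $j$, $\sum_wz_w\phi_j(w)$ is a nonzero polynomial in the $ML$ variables $\chi_{j,i}(\ell)$. By (S3), the pairs $(z,\chi)$ for which all these polynomials vanish form a set of dimension at most
$$2d+(2d+1)(ML-1)<(2d+1)ML .$$
Its projection on the $\chi$-space is a null set. For any other $\chi$, the linear map $z\mapsto\sum_wz_w\phi(w)$ has no zero on $\Sigma$, so its norm is bounded below there. $\square$

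We fix such a $\chi$, for instance by a uniform draw in a cube. The choice does not depend on $\alpha$. Let $J$ be the Jacobian of $m$.

**Corollary 2.4** *We have $M(\alpha)=\{\theta\in\Theta^\circ:m(\theta)=m(\alpha)\}$. Near each $\theta_0\in M(\alpha)$,*
$$D(\theta,\alpha)\le C|m(\theta)-m(\alpha)| .$$
*If $I(\theta_0)$ is nonsingular, then also $|\theta-\theta_0|\le C|m(\theta)-m(\alpha)|$ near $\theta_0$. Such points are thus isolated in $M(\alpha)$.*

PROOF. Combine Proposition 2.2 and Lemma 2.3. For the last inequality, use
$$D(\theta,\alpha)^2\ge\mathbf E|g_0(\theta)-g_0(\theta_0)|^2=(\theta-\theta_0)^*I(\theta_0)(\theta-\theta_0)+O(|\theta-\theta_0|^3).\qquad\square$$

The following variant of Petrie's generic identifiability theorem [19] shows that, in the setting of [15], the regular case is the typical one.

**Proposition 2.5** *In the known sensor model, suppose that some $b^\ell$ has distinct entries. Then for almost every $\alpha$, $M(\alpha)=\{\alpha\}$ and $I(\alpha)$ is nonsingular.*

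PROOF. Let $U_\theta$ have columns $A_\theta(\ell)^je$ and let $V_\theta$ have rows $\nu_\theta^*A_\theta(\ell)^j$, for $0\le j<N$. Along $Q=(1-t)\mathrm{Id}+t\,ee^*/N$, both tend to invertible Vandermonde matrices, up to a factor, as $t\downarrow0$. By rationality, $Q_\alpha,U_\alpha,V_\alpha$ are invertible on an open set of full measure.

Take such an $\alpha$, and $\theta\in M(\alpha)$. The entries of $V_\theta A_\theta(w)U_\theta$ are word probabilities, so these matrices are the same for $\theta$ and $\alpha$. Hence $Z=U_\theta U_\alpha^{-1}$ satisfies $A_\theta(\ell')Z=ZA_\alpha(\ell')$ for all $\ell'$, and $Ze=e$. Summing over $\ell'$ gives $Q_\theta Z=ZQ_\alpha$, and then $B^\ell Z=ZB^\ell$. So $Z$ is diagonal, $Z=\mathrm{Id}$, and $\theta=\alpha$.

Thus $m$ is injective on an open set. By the constant rank theorem, $J$ has rank $d$ somewhere, hence almost everywhere. Finally, if $I(\alpha)u=0$ then $\langle S_n(\alpha),u\rangle$ is uniformly bounded. Writing $\bar\phi_n$ for the empirical mean of $\phi$ along $Y_1\cdots Y_n$, we get
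$$J(\alpha)u=\mathbf E\big[(\bar\phi_n-m(\alpha))\langle S_n(\alpha),u\rangle\big]\longrightarrow0 .$$
So $u=0$ whenever $J(\alpha)$ has rank $d$. $\square$

## 3 RECURSIVE IDENTIFICATION ALGORITHM

The algorithm combines a moment recursion $a_n$, which locates $M(\alpha)$, with a score recursion $z_n$, which provides efficiency. The restarts of the first are in the spirit of the expanding truncations of Chen and Zhu [7]. The second is a recursive one-step correction, compare [13, 18].

**Notations.** For $k\ge1$, the $k$-th epoch is $\Lambda_k=\{2^k,\dots,2^{k+1}-1\}$. Let $\mu_k$ be the average of $\phi(Y_{t-L+1}\cdots Y_t)$ over $L\le t\le2^k$, with $\mu_k=0$ if $2^k<L$. Put
$$F_k(\theta)=\tfrac12|m(\theta)-\mu_k|^2,\qquad\gamma_k=k^{-5}.$$
Let $\xi_1,\xi_2,\dots\in\Theta^\circ$ be a fixed sequence which visits every nonempty relatively open subset of $\Theta$ infinitely often. Almost every sequence of independent uniform draws will do.

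Start from any $a_2\in\Theta^\circ$ and $z_1\in\Theta$, with $T_2=0$, $c_2=1$, $G_1=0$, $v_1=0$. At time $n\in\Lambda_k$, perform the following three steps.

*Moment recursion.* Compute $a^+=\pi(a_n-\gamma_k\nabla F_k(a_n))$ and $T^+=T_n+\gamma_k$, and set
$$(a_{n+1},T_{n+1},c_{n+1})=\begin{cases}(a^+,T^+,c_n),&\text{if }\psi(a^+)\ge1/c_n\text{ and }T^+F_k(a^+)\le1,\\(\xi_{c_n},0,c_n+1),&\text{otherwise (a restart).}\end{cases}\tag{4}$$

*Score recursion.* Let $\bar a_k=a_{2^k}$, let $H_n(\theta)=\nabla g_\theta(Y_{2^k}\cdots Y_{n-1},Y_n)$, and let $H_n=H_n(\bar a_k)$. Set
$$G_n=G_{n-1}+H_nH_n^*,\qquad v_n=v_{n-1}+H_n+H_nH_n^*\bar a_k,$$
$$z_n=\pi\Big(z_{n-1}-\frac{G_nz_{n-1}-v_n}{n+\operatorname{tr}G_n}\Big).\tag{5}$$

*Output.*
$$\widehat\theta_n=\begin{cases}z_n,&\text{if }\lambda_{\min}(G_{2^k})>2^k/k,\\a_n,&\text{otherwise.}\end{cases}\tag{6}$$

The vector $H_n$ is obtained, as in [15], by propagating the prediction filter and its derivative. At time $2^k$ these are reset to $\nu_\theta$ and $\nabla\nu_\theta$, at $\theta=\bar a_k$. The gradient $\nabla F_k$ needs one forward and one backward pass through each product $m_j$.

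In the two main examples, the algorithm therefore stores $O(N^2(N+M)^2)$ numbers and uses $O(N^3(N+M)^2)$ real arithmetic operations per observation. The test (6) adds $O(d^3)$ operations once per epoch. No global optimization is performed.

For the analysis, put
$$\eta_k=|\mu_k-m(\alpha)|,\qquad\varepsilon_k=(2^{-k}\log k)^{1/2},\qquad\tau_k=2^k\gamma_k .$$
Since $\nu_\alpha$ is positive, $\mathbf P^\alpha$ has a bounded density with respect to the stationary law. Almost sure statements and bounds in probability may thus be proved under stationarity.

**Lemma 3.1** *Almost surely $\eta_k=O(\varepsilon_k)$, and $2^{k/2}\eta_k$ is bounded in probability.*

*Further, let $h_\theta(w,\ell)$ be continuous in $\theta$ and satisfy (1) uniformly on compact subsets of $\Theta^\circ$, and let $\bar h(\theta)$ be its limiting stationary mean. Let $\theta_k$ be a function of $Y_1,\dots,Y_{2^k-1}$. Then, almost surely on the event $\inf_k\psi(\theta_k)>0$,*
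$$\max_{n\in\Lambda_k}\Big|\sum_{t=2^k}^n\big[h_{\theta_k}(Y_{2^k}\cdots Y_{t-1},Y_t)-\bar h(\theta_k)\big]\Big|=O(2^k\varepsilon_k).$$

PROOF. We may take $h$ scalar. Fix an integer $c$ and $\theta$ with $\psi(\theta)\ge1/c$. Let $h_t$ be the centred version of $h_\theta$ with infinite past. Using $h_t$ changes the sums by $O(1)$.

Let $\mathcal F_t=\sigma(X_s,Y_s,s\le t)$. By (1), $h_{t+j}$ is within $C\rho^{j/2}$ of a function of its last $\lceil j/2\rceil$ observations. Geometric ergodicity of the chain then gives $|\mathbf E[h_{t+j}\mid\mathcal F_t]|\le C\rho^j$. So $u_t=\sum_{j\ge0}\mathbf E[h_{t+j}\mid\mathcal F_t]$ is bounded, and
$$h_t=\big(u_{t+1}-\mathbf E[u_{t+1}\mid\mathcal F_t]\big)+u_t-u_{t+1}.$$
The maximal Azuma–Hoeffding inequality yields, uniformly in such $\theta$,
$$\mathbf P\Big[\max_{n\le r}\Big|\sum_{t=1}^nh_t\Big|>C+x\Big]\le2\exp\big(-x^2/(Cr)\big).\tag{7}$$
Given the earlier observations, the law of $\{Y_t,t\ge2^k\}$ is at most $1/\min_i\nu_{\alpha,i}$ times the stationary law. Take $r=2^k$ and $x=C'2^k\varepsilon_k$ with $C'$ large. The Borel–Cantelli lemma and a union over $c$ give the second assertion. The first follows from (7) applied to $\phi$. $\square$

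The next lemma is the key to the rate. Near $M(\alpha)$, the linearized moment equation has an approximate solution which is feasible and close, whatever the rank of $J$. It is a vector-valued, constrained relative of the Bochnak–Łojasiewicz inequality [6].

**Lemma 3.2** *Let $\theta_0\in M(\alpha)$ and $r(\theta)=m(\theta)-m(\alpha)$. There is $\kappa\in(0,1)$ such that, for each $\theta\in\Theta$ near $\theta_0$, some $\theta'\in\Theta$ satisfies*
$$|r(\theta)+J(\theta)(\theta'-\theta)|\le\tfrac14|r(\theta)|,\qquad|\theta'-\theta|\le|r(\theta)|^\kappa.\tag{8}$$

PROOF. Let $W_0\subset\Theta^\circ$ be the intersection of $\Theta$ with a closed ball centred at $\theta_0$. For $\theta\in W_0$, let $u(\theta)$ be the distance from $\theta$ to the closed set of those $\theta'\in\Theta$ which satisfy the first inequality. We truncate $u$ at $1$, and set $u=1$ if this set is empty. Note that $u=0$ where $r=0$. The function
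$$\omega(s)=\sup\{u(\theta):\theta\in W_0,\ |r(\theta)|\le s\}$$
is semialgebraic. By (S2), it is enough to show that $\omega(s)\to0$ as $s\downarrow0$.

If this fails, compactness and (S1) give $u_0>0$ and an analytic arc $\theta(t)=\sum_jx_jt^j$ such that $r(x_0)=0$, while $\theta(t)\in W_0$ and $u(\theta(t))\ge u_0$ for small $t>0$. Then $r(\theta(t))\neq0$ for such $t$, so this function vanishes at $0$ to a finite order $q\ge1$. Define
$$\theta'(t)=\sum_{j<q}(1-j/q)\,x_jt^j .$$

We check that $\theta'(t)$ is feasible. Let $\lambda\ge0$ be one of the affine inequalities defining $\Theta$, and write $\lambda(\theta(t))=\sum_j\lambda_jt^j$. The first nonzero $\lambda_j$, if there is one, is positive. So $\lambda(\theta'(t))=\sum_{j<q}(1-j/q)\lambda_jt^j$ is either identically zero or positive for small $t>0$. Hence $\theta'(t)\in\Theta$.

Moreover $\theta'(t)-\theta(t)=-(t/q)\dot\theta(t)+O(t^{q+1})$, so that
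$$r(\theta(t))+J(\theta(t))(\theta'(t)-\theta(t))=\Big(1-\frac tq\frac d{dt}\Big)r(\theta(t))+O(t^{q+1})=O(t^{q+1}).$$
This is $o(|r(\theta(t))|)$. Therefore $u(\theta(t))=O(t)$, a contradiction. $\square$

We deduce a Łojasiewicz gradient inequality for the *perturbed* criterion, valid down to the noise level. Its consequences are then drawn by the usual finite length argument, see [2].

**Lemma 3.3** *Let $\theta_0\in M(\alpha)$, let $\kappa$ be as above, and put $\beta=1/(1-\kappa)>1$. There are $R,\bar\gamma,C>0$ such that $\psi\ge\psi(\theta_0)/2$ on $W=\{\theta\in\Theta:|\theta-\theta_0|\le R\}$, and such that the following holds.*

*Let $F=\frac12|m-\mu|^2$ with $\eta=|\mu-m(\alpha)|\le1$. Let $0<\gamma\le\bar\gamma$ and $x_{i+1}=\pi(x_i-\gamma\nabla F(x_i))$. If $x_0,\dots,x_{j-1}\in W$ and $\tau=j\gamma$, then*
$$F(x_j)\le\min\{F(x_0),\,8\eta^2+C\tau^{-\beta}\},\tag{9}$$
$$\sum_{i<j}|x_{i+1}-x_i|\le CF(x_0)^{\kappa/2}+4\eta\sqrt\tau.\tag{10}$$

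PROOF. Choose $R$ so that Lemma 3.2 and the bound on $\psi$ hold within distance $2R$ of $\theta_0$. There $\nabla F$ is bounded and Lipschitz, uniformly in $\mu$. Take $\bar\gamma$ so small that steps from $W$ have length at most $R$, and that $1/\bar\gamma$ exceeds the Lipschitz constant.

Consider one step from $x\in W$ to $x^+=x+u$. The characterization of the projection gives, for all $\theta'\in\Theta$,
$$\gamma\langle\nabla F(x),x-\theta'\rangle\le\langle u,\theta'-x\rangle-|u|^2-\gamma\langle\nabla F(x),u\rangle.\tag{11}$$
Taking $\theta'=x$ and using Taylor's formula, we get
$$F(x)-F(x^+)\ge|u|^2/(2\gamma).\tag{12}$$

Suppose that $F(x)>8\eta^2$. Put $y=m(x)-\mu$ and $r=r(x)$. Then $|y-r|=\eta\le|y|/4$ and $|r|\le5|y|/4$. With $\theta'$ given by Lemma 3.2,
$$\langle\nabla F(x),x-\theta'\rangle=|y|^2-\langle y,y-r\rangle-\langle y,r+J(x)(\theta'-x)\rangle\ge\tfrac7{16}|y|^2 .$$
The right-hand side of (11) is at most $|u|(|r|^\kappa+C|y|)\le C|u||y|^\kappa$. Hence $|u|\ge c\gamma F(x)^{1-\kappa/2}$, and (12) gives
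$$F(x)-F(x^+)\ge c\gamma F(x)^{2-\kappa},\qquad F(x)-F(x^+)\ge c|u|F(x)^{1-\kappa/2}.$$
By convexity of $s\mapsto s^{\kappa-1}$ and concavity of $s\mapsto s^{\kappa/2}$,
$$F(x^+)^{\kappa-1}-F(x)^{\kappa-1}\ge c\gamma,\qquad|u|\le C\big(F(x)^{\kappa/2}-F(x^+)^{\kappa/2}\big).$$

By (12), $F(x_i)$ is nonincreasing, so summing the first inequality proves (9). The second bounds the distance travelled while $F>8\eta^2$ by $CF(x_0)^{\kappa/2}$. By (12) and the Cauchy–Schwarz inequality, the remaining distance is at most $(j\cdot2\gamma\cdot8\eta^2)^{1/2}=4\eta\sqrt\tau$. $\square$

These bounds explain the choice of the gain. Since $\beta>1$, the optimization error $\tau_k^{-\beta}$ after one epoch is $o(2^{-k})$, below the statistical error. On the other hand, the displacement due to noise is of order $\varepsilon_k\sqrt{\tau_k}=k^{-5/2}\sqrt{\log k}$, which is summable.

**Proposition 3.4** *Fix a sample path with $\eta_k=O(\varepsilon_k)$, and let $\theta_0\in M(\alpha)$. There are $\sigma>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $x_n\in\Theta$ satisfy $|x_n-\theta_0|\le\sigma$, and let*
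$$x_{t+1}=\pi(x_t-\gamma_k\nabla F_k(x_t)),\qquad t\ge n,\ t\in\Lambda_k .$$
*Then :*

*(i) The sequence stays in $W$ and converges to some $x_\infty$.*

*(ii) For all $t\ge n$ with $t\in\Lambda_k$, we have $TF_k(x_{t+1})\le1$, where $T$ is the sum of the gains used at times $n,\dots,t$.*

*(iii) As $k\to\infty$, uniformly in $t\in\Lambda_k$,*
$$|m(x_t)-m(\alpha)|=O(\eta_{k-1}+\eta_k+2^{-k/2}),\qquad|x_t-x_\infty|=o(1/k).\tag{13}$$

PROOF. The constants below may depend on the sample path and on $\theta_0$, but not on $\sigma$ or $n$. Let $n\in\Lambda_j$, with $j$ so large that $\eta_k\le1$ and $\gamma_k\le\bar\gamma$ for $k\ge j$. Let $\Phi_k$ be the value of $F_k$ at the first iterate whose index is in $\Lambda_k$. Note that
$$F_{k+1}\le2F_k+2\eta_k^2+2\eta_{k+1}^2.\tag{14}$$
All epochs after the $j$-th are complete. As long as the sequence has not left $W$, (9) and (14) therefore give
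$$\Phi_j,\ \Phi_{j+1}\le C(\sigma^2+\varepsilon_j^2),\qquad\Phi_k\le C(\eta_{k-1}^2+\eta_k^2+2^{-k})\le C\varepsilon_k^2\quad(k\ge j+2).\tag{15}$$
By (10), the length of the path, up to and including a first exit from $W$, is at most
$$C\sigma^\kappa+C\sum_{k\ge j}\big(\varepsilon_k^\kappa+k^{-5/2}\sqrt{\log k}\big).$$
This is less than $R-\sigma$ if $\sigma$ is small and $j$ is large. So there is no exit, and the length is finite, which proves (i).

The tail of this series from index $k$ is $o(1/k)$. Together with $F_k(x_t)\le\Phi_k$ and (15), this proves (iii).

It remains to prove (ii). If $k\ge j+2$, then $T\le\sum_{i\le k}\tau_i\le C\tau_k$, so $TF_k(x_{t+1})\le Ck^{-5}\log k$. If $k\in\{j,j+1\}$, at least half of $T$ was accumulated in a single epoch. Applying (9) to that epoch, and using (14) and (15), we get
$$F_k(x_{t+1})\le C\varepsilon_j^2+C\min\{\sigma^2,T^{-\beta}\}.$$
Here $T\le3\tau_j$, and $T\min\{\sigma^2,T^{-\beta}\}\le\sigma^{2(1-1/\beta)}=\sigma^{2\kappa}$. Hence $TF_k(x_{t+1})\le Cj^{-5}\log j+C\sigma^{2\kappa}$. Both bounds are below $1$ for small $\sigma$ and large $j$. $\square$

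For a positive definite matrix $I$, let $\pi_I$ denote the projection on $\Theta$ in the norm $(x^*Ix)^{1/2}$. We can now state the main result.

**Theorem 3.5** *Under Assumptions A and B, the algorithm (4)–(6) has the following properties under $\mathbf P^\alpha$, for any initial distribution of the chain and any initial values $a_2$, $z_1$.*

*(i) Almost surely there are finitely many restarts, and $\widehat\theta_n$ converges to a point $\theta_\infty\in M(\alpha)$.*

*(ii) Almost surely,*
$$K(\widehat\theta_n,\alpha)+D(\widehat\theta_n,\alpha)^2=O\Big(\frac{\log\log n}n\Big).$$
*The same quantity is $O(1/n)$ in probability.*

*(iii) Almost surely on the event that $I=I(\theta_\infty)$ is nonsingular,*
$$\widehat\theta_n=\pi_I\Big(\theta_\infty+\frac1nI^{-1}S_n(\theta_\infty)\Big)+O\Big(\frac{\log n\,\log\log n}n\Big).$$

*(iv) Suppose that $M(\alpha)=\{\alpha\}$ and that $I=I(\alpha)$ is nonsingular. Then $\sqrt n(\widehat\theta_n-\alpha)$ converges in law to the projection, in the $I$-norm, of an $\mathcal N(0,I^{-1})$ vector on the tangent cone of $\Theta$ at $\alpha$. If $\alpha$ is an interior point, the limit is $\mathcal N(0,I^{-1})$, and*
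$$\limsup_{n\to\infty}\frac{nK(\widehat\theta_n,\alpha)}{\log\log n}=1\quad\text{a.s.}$$

**Remark 3.6** The law $\mathcal N(0,I^{-1})$ is the efficient limit attained by the off-line MLE [3, 8]. By Proposition 2.5, the interior case of (iv) covers almost every $\alpha$ under the assumptions of [15]. It also shows that the orders in (ii) are attained. At singular points, (ii) is a rate for the estimated law and predictors, and the parameter itself may converge more slowly.

PROOF. We work on sample paths with $\eta_k=O(\varepsilon_k)$. Constants may depend on the path.

*Step 1 : the restarts stop.* Suppose that there are infinitely many. Then $c_n\to\infty$, and all the points $\xi_c$ are used in turn. Take $\sigma$ and $n_0$ from Proposition 3.4 with $\theta_0=\alpha$. Some restart after time $n_0$ lands within $\sigma$ of $\alpha$, with a counter at least $2/\psi(\alpha)$. By parts (i) and (ii) of that proposition, both tests in (4) are passed at all later times. This is a contradiction.

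*Step 2 : convergence of $a_n$.* Let $c$ be the final value of the counter. Eventually $a_n$ lies in the compact set $\{\psi\ge1/c\}\subset\Theta^\circ$. For large $k$ we have $T_{2^{k+1}}\ge\tau_k$, so the second test in (4) gives $F_k(\bar a_{k+1})\le1/\tau_k\to0$.

Let $\theta_\infty$ be a cluster point of $\{\bar a_k\}$. Then $m(\theta_\infty)=m(\alpha)$, so $\theta_\infty\in M(\alpha)$ by Corollary 2.4. Apply Proposition 3.4 with $\theta_0=\theta_\infty$, starting after the last restart from some $\bar a_k$ close to $\theta_\infty$. It shows that $a_n\to\theta_\infty$, and that $a_n$ satisfies (13).

*Step 3 : the test (6).* Apply Lemma 3.1 to $h=\nabla g\,\nabla g^*$ and $\theta_k=\bar a_k$. Since $I(\cdot)$ is locally Lipschitz, (13) gives, for $n\in\Lambda_k$,
$$G_n-nI(\theta_\infty)=O\Big(\sum_{j\le k}2^j\big(\varepsilon_j+|\bar a_j-\theta_\infty|\big)\Big)=o(2^k/k).\tag{16}$$
Thus, for all large $n$, $\widehat\theta_n=a_n$ if $I(\theta_\infty)$ is singular, and $\widehat\theta_n=z_n$ otherwise.

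In the singular case, (13) and Corollary 2.4 give
$$D(\widehat\theta_n,\alpha)=O(\eta_{k-1}+\eta_k+2^{-k/2}),$$
with an almost surely finite constant. Lemma 3.1 and (2) then yield (i) and (ii) on this event.

*Step 4 : the nonsingular case.* By Corollary 2.4, at most countably many points of $M(\alpha)$ have nonsingular information. We may therefore fix one of them, $\theta_*$, and work on the event $\{\theta_\infty=\theta_*\}$. Write $I=I(\theta_*)$ and $S_n=S_n(\theta_*)$.

By (13) and Corollary 2.4, $|\bar a_k-\theta_*|=O(\varepsilon_k)$. So (16) improves to $G_n-nI=O(\sqrt{n\log\log n})$. By (7), $S_n$ is $O(\sqrt{n\log\log n})$ almost surely, and $O(\sqrt n)$ in probability.

For $t\in\Lambda_k$, Taylor's formula gives
$$H_t+H_tH_t^*(\bar a_k-\theta_*)=H_t(\theta_*)+\big[\nabla H_t(\theta_*)+H_t(\theta_*)H_t(\theta_*)^*\big](\bar a_k-\theta_*)+O(\varepsilon_k^2).$$
The matrix in brackets has limiting stationary mean zero. By Lemma 3.1, its partial sums over $\Lambda_k$ are $O(2^k\varepsilon_k)$. The last two terms thus contribute $O(2^k\varepsilon_k^2)=O(\log k)$ per epoch. Also $\sum_{t=2}^nH_t(\theta_*)=S_n+O(\log n)$, by (1) for $\nabla g$. Summing over the epochs,
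$$v_n-G_n\theta_*=S_n+O(\log n\,\log\log n).\tag{17}$$

Let $y_n=\pi_I(\theta_*+I^{-1}S_n/n)$. Since $\pi_I$ is Lipschitz and $S_n$ has bounded increments,
$$|y_n-\theta_*|\le C|S_n|/n,\qquad|y_n-y_{n-1}|=O(1/n).$$
Put $\lambda_n=1/(n+\operatorname{tr}G_n)$. The optimality condition for $y_n$ reads
$$y_n=\pi\big(y_n-\lambda_n[nI(y_n-\theta_*)-S_n]\big).$$
Write (5) as $z_n=\Psi_n(z_{n-1})$. Comparing the two formulas, and using (17) and the bounds on $G_n-nI$ and $S_n$, we get
$$|\Psi_n(y_n)-y_n|=O(n^{-1}\log n\,\log\log n).$$
The matrix $\lambda_nG_n$ tends to $I/(1+\operatorname{tr}I)$, whose eigenvalues lie in $(0,1)$. So $\Psi_n$ is eventually a contraction with a fixed ratio $\rho<1$, and
$$|z_n-y_n|\le\rho\,|z_{n-1}-y_{n-1}|+O(n^{-1}\log n\,\log\log n).$$
Iterating this inequality proves (iii). By Lemma 2.1, $D(\theta,\alpha)\le C|\theta-\theta_*|$ near $\theta_*$. Hence (i) and (ii) hold on this event too.

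*Step 5 : proof of (iv).* Under stationarity, $S_n(\alpha)$ is within $O(1)$ of a martingale with bounded, stationary, ergodic increments of covariance $I$. The martingale central limit theorem gives $S_n/\sqrt n\Rightarrow\mathcal N(0,I)$.

This limit holds for any initial distribution. Indeed, deleting the first $j$ observations changes $S_n$ by $O(j)$, and the law of $\{Y_t,t>j\}$ tends to the stationary law in total variation as $j\to\infty$. Near $\alpha$, the polytope $\Theta$ coincides with the translate by $\alpha$ of its tangent cone. The limit law now follows from (iii).

Finally, a real martingale with stationary ergodic increments of variance one has upper limit $1$ after division by $\sqrt{2n\log\log n}$, see Stout [23]. Applying this in a countable dense set of directions gives
$$\limsup_{n\to\infty}\frac{|I^{-1/2}S_n|^2}{2n\log\log n}=1\quad\text{a.s.}$$
For interior $\alpha$, (2) and (iii) give $K(\widehat\theta_n,\alpha)=|I^{-1/2}S_n|^2/(2n^2)+o(1/n)$, and the last assertion follows. $\square$

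## 4 REFERENCES

[1] K. ABRAHAM, Z. NAULET, and E. GASSIAT. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

[2] P.-A. ABSIL, R. MAHONY, and B. ANDREWS. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[3] L.E. BAUM and T. PETRIE. Statistical inference for probabilistic functions of finite state Markov chains. *The Annals of Mathematical Statistics*, 37(6):1554–1563, 1966.

[4] L. BIRBRAIR, A. FERNANDES, and Z. JELONEK. On the extension of bi-Lipschitz mappings. arXiv:2001.00753, 2020.

[5] J. BOCHNAK, M. COSTE, and M.-F. ROY. *Real Algebraic Geometry*. Springer, 1998.

[6] J. BOCHNAK and S. ŁOJASIEWICZ. A converse of the Kuiper–Kuo theorem. In *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics 192, Springer, 1971.

[7] H.-F. CHEN and Y.-M. ZHU. Stochastic approximation procedures with randomly varying truncations. *Scientia Sinica, Series A*, 29:914–926, 1986.

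[8] O. CAPPÉ, E. MOULINES, and T. RYDÉN. *Inference in Hidden Markov Models*. Springer, 2005.

[9] N. DYM and S.J. GORTLER. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

[10] E.J. GILBERT. On the identifiability problem for functions of finite Markov chains. *The Annals of Mathematical Statistics*, 30(3):688–697, 1959.

[11] G. HAN and B. MARCUS. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52(12):5251–5266, 2006.

[12] D. HSU, S.M. KAKADE, and T. ZHANG. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

[13] R. KHASMINSKII and Yu. KUTOYANTS. On parameter estimation of hidden telegraph process. arXiv:1509.02704, 2015.

[14] V. KRISHNAMURTHY and G.G. YIN. Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime. *IEEE Transactions on Information Theory*, 48(2):458–476, 2002.

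[15] F. LEGLAND and L. MÉVEL. Recursive identification of HMM's with observations in a finite set. In *Proceedings of the 34th IEEE Conference on Decision and Control*, 1995.

[16] F. LEGLAND and L. MÉVEL. Recursive estimation in hidden Markov models. In *Proceedings of the 36th IEEE Conference on Decision and Control*, 1997.

[17] R. MATTILA, V. KRISHNAMURTHY, and B. WAHLBERG. Recursive identification of chain dynamics in hidden Markov models using non-negative matrix factorization. In *Proceedings of the 54th IEEE Conference on Decision and Control*, pages 4011–4016, 2015.

[18] R. MATTILA, C.R. ROJAS, V. KRISHNAMURTHY, and B. WAHLBERG. Asymptotically efficient identification of known-sensor hidden Markov models. arXiv:1702.00155, 2017.

[19] T. PETRIE. Probabilistic functions of finite state Markov chains. *The Annals of Mathematical Statistics*, 40(1):97–115, 1969.

[20] T. PHAM, D. LE, A. RINALDO, and N. HO. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

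[21] T. RYDÉN. On recursive estimation for hidden Markov models. *Stochastic Processes and their Applications*, 66(1):79–96, 1997.

[22] E. SENETA. *Non-negative Matrices and Markov Chains*. Second edition, Springer, 1981.

[23] W.F. STOUT. The Hartman–Wintner law of the iterated logarithm for martingales. *The Annals of Mathematical Statistics*, 41(6):2158–2160, 1970.

[24] V.B. TADIĆ. Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models. *IEEE Transactions on Information Theory*, 56(12):6406–6432, 2010.
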